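# A finite-sample error certificate for Monte Carlo hierarchical Bayesian inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Population analyses of gravitational-wave catalogs evaluate the hierarchical likelihood with Monte Carlo sums. Heinzel and Vitale proposed a statistic that estimates the resulting loss of information to leading order in the noise. We replace this estimate with a finite-sample theorem. From the samples already in use and a known upper bound on the importance weights, we compute a number that bounds the Kullback–Leibler divergence between the exact and approximate posteriors, in both directions, with probability at least $1-\delta$. The guarantee holds in any dimension and at any log-likelihood variance. It allows cuts that depend on the samples, and it bounds the true posterior mass that such cuts remove. For large effective sample sizes the bound has a closed form, built from an exponential-moment version of the Heinzel–Vitale statistic, and its constant is optimal. We also show that the original statistic can tend to zero while the actual error diverges.

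## I. Introduction and summary of results

Hierarchical inference combines a catalog of gravitational-wave (GW) events into a posterior $p(\Lambda)$ for the parameters of the source population. The likelihood contains one integral for each event and one for the selection efficiency. These integrals are usually estimated by reweighting fixed sets of samples, so the analyst obtains a random approximation $\hat p(\Lambda)$ and has to decide whether to trust it.

Heinzel and Vitale [1] address this question with an error statistic
$$
\hat E_{\rm HV}=\hat\Pi+\hat A\approx\langle \mathrm{KL}(p|\hat p)\rangle , \tag{1}
$$
where KL is the Kullback–Leibler divergence. They show that a threshold $\sigma^2_{\max}$ on the estimated log-likelihood variance bounds the statistic by $\sigma_{\max}^2+\sigma_{\max}^4/2$. However, Eq. (1) comes from a truncated expansion, in which the unknown posterior and covariances are then replaced by their estimates. A small statistic therefore carries no proved guarantee about the divergence.

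This paper supplies such a guarantee. There are four results.

1. **A certified error.** We construct a statistic that bounds both $\mathrm{KL}(p|\hat p)$ and $\mathrm{KL}(\hat p|p)$ with probability at least $1-\delta$ (Theorem 1). It uses only the existing samples and a known bound on the weights. No smoothness, Gaussianity or small-variance assumption is made.

2. **A closed form with an optimal constant.** When the individual sums are well resolved, the bound can be written in terms of an exponential-moment version $\hat E_t$ of $\hat E_{\rm HV}$ (Theorem 2). After tuning, it is approximately $\hat E_t\ln(16/\delta)$. It becomes false if multiplied by any constant smaller than one (Proposition 2).

3. **Certified variance cuts.** The guarantee remains valid after any cut chosen from the samples, including a cut on the *estimated* variance. Theorem 1 also bounds the mass of the exact posterior in the discarded region.

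4. **The earlier test is not sufficient.** There are problems with bounded weights and diverging effective sample sizes in which $\hat E_{\rm HV}\to0$ while $\mathrm{KL}(p|\hat p)\to\infty$ (Proposition 1). Without some control of the upper tail of the weights, no valid bound can tend to zero (Proposition 3).

The earlier criteria in the GW literature rest on error propagation or Gaussian approximations. Farr [2] gave an effective sample size condition for the selection integral. Essick and Farr [3] showed the importance of correlations between nearby hyperparameters. Talbot and Golomb [4] proposed the variance threshold. That threshold is still the default in recent catalog analyses [5], although the cut can itself distort the inference [6].

Rigorous results exist in neighboring settings. Lie, Sullivan and Teckentrup [7] bound the mean-square Hellinger error of a posterior with a random log-likelihood. Their bounds involve norms of the true error, which the analyst cannot observe. The closest precedent for our method is the work of Catoni [8], who gives empirical bounds on the divergence from a Gibbs distribution when the loss is a sum of independent terms. We borrow his idea of averaging a pairwise exponential inequality over the unknown target distribution.

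The hierarchical log-likelihood estimator is not a sum over draws, and it is biased. We handle both difficulties with an estimator for powers of a ratio of integrals. We then convert the resulting exponential inequality into a bound on the divergence with a sharp constant.

Section II fixes the setting, and Sec. III constructs the ratio estimator. Section IV states the main theorems and their consequences. Section V gives the examples, and Sec. VI concludes. The longer proofs are in the appendices. Throughout, the catalog is fixed, and probabilities and angle brackets refer to the Monte Carlo draws. Divergences are in nats; divide by $\ln2$ to obtain bits.

## II. Population analysis with Monte Carlo sums

Write $N=N_{\rm obs}$ for the number of events. There are $N+1$ independent sets of draws. Set $i$ consists of $M_i$ independent, identically distributed draws, with $M_i=N_{\rm PE}$ for the events $i=1,\dots,N$ and $M_0=N_{\rm inj}$ for the injections. Their weights are
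$$
w_{ij}(\Lambda)=\frac{p(\theta_{ij}|\Lambda)}{\pi(\theta_{ij}|{\rm PE})}\quad(i\ge1),\qquad
w_{0j}(\Lambda)=\mathbb D_j\,\frac{p(\theta_{0j}|\Lambda)}{p(\theta_{0j}|{\rm draw})},
$$
where $\mathbb D_j$ indicates that injection $j$ was detected. Put $\mu_i=\langle w_{i1}\rangle$ and $S_i=\sum_jw_{ij}$. The rate-marginalized likelihood [9] and its usual estimator are
$$
\mathcal L(\Lambda)\propto\mu_0^{-N}\prod_{i=1}^N\mu_i,\qquad
\hat{\mathcal L}(\Lambda)\propto S_0^{-N}\prod_{i=1}^NS_i . \tag{2}
$$
If there are no selection effects, all terms with $i=0$ are omitted. We take all functions to be measurable, each $\mu_i$ to be positive, and the posterior $p\propto\pi\mathcal L$ to be proper.

Our one further assumption is that the analyst knows finite numbers $B_i(\Lambda)$ such that every possible draw satisfies
$$
w_{ij}(\Lambda)\le B_i(\Lambda). \tag{3}
$$
The weights are ratios of known densities, so Eq. (3) can be checked before sampling. Section IV E weakens it to a bound on second moments.

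We allow the posterior estimator to be cut and corrected:
$$
\hat p(\Lambda)\propto\pi(\Lambda)\,\hat{\mathcal L}(\Lambda)\,e^{h(\Lambda)}\,\mathbf 1_\Omega(\Lambda). \tag{4}
$$
Here $\Omega$ is any region of positive prior mass on which all $S_i>0$, and $h$ is any finite function that leaves Eq. (4) normalizable. Both may depend on the draws. The plain estimator has $h=0$ and no cut. We write $p_\Omega$ for $p$ conditioned on $\Omega$. A prime on a function means evaluation at $\Lambda'$, and we suppress $d\Lambda$ in integrals.

## III. Powers of a ratio of Monte Carlo integrals

A posterior depends only on likelihood ratios. We therefore look for a nonnegative estimator of $(\mathcal L/\mathcal L')^k$ whose mean is never too large.

### A. An estimator with one-sided bias

Let $(w_j,w_j')$, $j=1,\dots,M$, be independent, identically distributed nonnegative pairs with finite means $\mu$ and $\mu'>0$. Suppose that $w_j'\le B$. For an integer $n\ge1$, define
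$$
T_n[w,w';B]=n\int_0^{1/B}\gamma^{n-1}\sum_{|I|=n}\ \prod_{j\in I}w_j\prod_{j\notin I}(1-\gamma w_j')\,d\gamma , \tag{5}
$$
where $I$ runs over subsets of $\{1,\dots,M\}$. The sum is the coefficient of $z^n$ in $\prod_j(1-\gamma w_j'+zw_j)$, so it costs $O(Mn)$ operations for each $\gamma$.

The construction is motivated by rejection sampling, which Lahiri [10] used to remove the bias of ratio estimates. If draw $j$ is kept with probability $w_j'/B$, then for positive $w'$ each kept value $w_j/w_j'$ has mean $\mu/\mu'$. Equation (5) averages the product of $n$ such values over the rejection step.

**Lemma 1.** *We have $T_n\ge0$ and $\langle T_n\rangle\le(\mu/\mu')^n$.*

*Proof.* The integrand is nonnegative, and it vanishes if $n>M$. For $n\le M$, independence and the substitution $x=\gamma\mu'$ give
$$
\langle T_n\rangle=\Big(\frac{\mu}{\mu'}\Big)^n\,n\binom Mn\int_0^{\mu'/B}x^{n-1}(1-x)^{M-n}\,dx .
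$$
The upper limit is at most one, and the integral over $[0,1]$ equals $1/[n\binom Mn]$. ∎

### B. Comparison with the usual estimator

Let $S=\sum_jw_j$ and $S'=\sum_jw'_j$ be positive. Let $q=w/S$ and $q'=w'/S'$ be the normalized weight vectors, with Euclidean norm $\|\cdot\|$.

**Lemma 2.** *Let $n\ge2$ and $\beta\ge\max\{B/S',\max_jq_j\}$, and suppose that $n\beta\le1/10$. Then*
$$
n\ln\frac S{S'}-\ln T_n\le\frac{n^2}2(1+6n\beta)\|q-q'\|^2-\frac n2\big(\|q\|^2-\|q'\|^2\big)+8n^2\beta^2 . \tag{6}
$$

This inequality holds for each realization of the draws. It is proved in Appendix A. The first two terms on the right vanish when $q=q'$, so Eq. (6) preserves the cancellation of noise between nearby hyperparameters.

### C. The population likelihood

Fix an integer $k\ge2$ and set
$$
T(\Lambda,\Lambda')=T_{kN}\big[w_0(\Lambda'),w_0(\Lambda);B_0(\Lambda)\big]\prod_{i=1}^NT_k\big[w_i(\Lambda),w_i(\Lambda');B_i(\Lambda')\big]. \tag{7}
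$$
The factors are independent, so Lemma 1 gives
$$
\langle T(\Lambda,\Lambda')\rangle\le\big[\mathcal L(\Lambda)/\mathcal L(\Lambda')\big]^k . \tag{8}
$$

## IV. Certified robustness measures and thresholding

### A. The certificate

We define two statistics. The first compares the likelihood ratio used in the analysis with $T$:
$$
\Gamma(\Lambda,\Lambda')=k\ln\frac{\hat{\mathcal L}e^{h}}{\hat{\mathcal L}'e^{h'}}-\ln T(\Lambda,\Lambda'),\qquad
\hat K=\ln\iint_{\Omega\times\Omega}\hat p\,\hat p'\,e^{\Gamma}. \tag{9}
$$
The second concerns the region that was cut:
$$
H(\Lambda')=\int_\Omega\pi(\Lambda)\,T(\Lambda,\Lambda')^{1/k},\qquad
\hat R=\int_{\Omega^c}\frac{\pi(\Lambda')}{H(\Lambda')},\qquad
\hat\rho=\big(\hat R^k/\delta\big)^{1/(k+1)} . \tag{10}
$$
Either statistic may be infinite, and $\hat\rho=0$ when nothing is cut.

**Theorem 1.** *Fix an integer $k\ge2$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the following statements hold simultaneously for all $\Omega$ and $h$. The discarded mass satisfies*
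$$
p(\Omega^c)\le\hat\rho . \tag{11}
$$
*If $\hat\rho<1$, then*
$$
\max\big\{\mathrm{KL}(p_\Omega|\hat p),\ \mathrm{KL}(\hat p|p_\Omega)\big\}\le
\hat E_{\rm cert}:=\frac1{8(k-1)^2}\left[\hat K+\ln\frac{16}{\delta(1-\hat\rho)^2}\right]_+^2 \tag{12}
$$
*and*
$$
\mathrm{KL}(p_\Omega|\hat p)+\mathrm{KL}(\hat p|p_\Omega)\le\frac1{k-1}\left[\hat K+\ln\frac{1}{\delta(1-\hat\rho)^2}\right]. \tag{13}
$$

The proof is in Appendix B. By Pinsker's inequality, Eqs. (11) and (12) also bound the total variation distance between $\hat p$ and the uncut exact posterior by $\hat\rho+(\hat E_{\rm cert}/2)^{1/2}$.

The integer $k$ must be chosen independently of the draws, for example from a pilot run. Alternatively, one may take the best of $J$ preselected values after replacing $\delta$ by $\delta/J$.

When nothing is cut, the same proof bounds the expectation that appears in Eq. (1):
$$
\langle\mathrm{KL}(p|\hat p)\rangle\le\frac{\big[\langle\hat K_+^2\rangle^{1/2}+\ln16+\sqrt2\,\big]^2}{8(k-1)^2}. \tag{14}
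$$

### B. A closed form

Let $q_{ij}=w_{ij}/S_i$ and $v_i=\sum_jq_{ij}^2-1/M_i$. Up to Bessel's factor $M_i/(M_i-1)$, $v_i$ is the usual estimate of the relative variance of sum $i$. Define
$$
D^2(\Lambda,\Lambda')=N^2\|q_0-q_0'\|^2+\sum_{i=1}^N\|q_i-q_i'\|^2,\qquad
b(\Lambda)=h+\frac12\Big(Nv_0-\sum_{i=1}^Nv_i\Big).
$$
These estimate the variance of a log-likelihood difference and the bias of the log-likelihood. With $Q=D^2+(b-b')^2$, define the *exponential error statistic*
$$
\hat E_t=\frac1{4t}\ln\iint\hat p\,\hat p'\,e^{tQ},\qquad t>0. \tag{15}
$$
The resolution of the individual sums is measured by
$$
\beta_i=\sup_{\Lambda\in\Omega}\frac{B_i(\Lambda)}{S_i(\Lambda)},\qquad
\beta=\max\{N\beta_0,\beta_1,\dots,\beta_N\},\qquad
\epsilon^2=N^2\beta_0^2+\sum_{i=1}^N\beta_i^2 .
$$
Each $1/\beta_i$ is a conservative effective sample size, and all of these quantities are observable.

**Theorem 2.** *If $k\beta\le1/10$, then*
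$$
\hat K\le4t\hat E_t+8k^2\epsilon^2,\qquad t=\tfrac12k^2(1+6k\beta). \tag{16}
$$
*The right-hand side may therefore replace $\hat K$ in Theorem 1.*

*Proof.* Apply Lemma 2 to each factor of Eq. (7), with $n=k$ for the events and $n=kN$ for the injections. In the injection factor the roles of $\Lambda$ and $\Lambda'$ are exchanged. Summing gives
$$
\Gamma\le tD^2+k(b-b')+8k^2\epsilon^2 . \tag{17}
$$
Both $D^2$ and $\hat p\hat p'$ are symmetric in $\Lambda$ and $\Lambda'$. After inserting Eq. (17) in Eq. (9), we may therefore replace $e^{k(b-b')}$ by $\cosh[k(b-b')]$. This is at most $e^{k^2(b-b')^2/2}\le e^{t(b-b')^2}$. ∎

To compare with Ref. [1], let $\phi(\Lambda)$ be the vector with components $N(q_{0j}-1/M_0)$ and $q_{ij}-1/M_i$ for $i\ge1$. Then $D^2=\|\phi-\phi'\|^2$. Apart from Bessel factors, the covariance estimator of Ref. [1] is $\phi\cdot\phi'$, and its likelihood correction is $h=-N(N+1)v_0/2$. With or without that correction, its precision and accuracy statistics become
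$$
\hat\Pi=\frac14\iint\hat p\hat p'D^2,\qquad
\hat A=\frac12\mathrm{Var}_{\hat p}\Big[b+\frac12\int\hat p'D^2\Big].
$$
On the other hand, Eq. (15) gives $\hat E_t\to\hat\Pi+\frac12\mathrm{Var}_{\hat p}[b]$ as $t\to0$. The new statistic thus uses the same ingredients as the old one. The essential change is that the average over pairs of hyperparameters becomes an exponential average.

Suppose that nothing is cut, $k$ is large, $k\beta$ is small and $\epsilon^2\ll\hat E_t$. If $k$ is tuned so that $2k^2\hat E_t\approx\ln(16/\delta)$, the closed-form certificate is approximately $\hat E_t\ln(16/\delta)$. For example, take $k=15$, $\beta=10^{-3}$, $\epsilon=10^{-2}$ and $\hat E_t=0.01$. Equations (12) and (16) then certify an error below $0.1$ bits at 90% confidence.

### C. Thresholding on the estimated variance

Let $\hat\sigma^2_{\ln\mathcal L}(\Lambda)$ be the log-likelihood variance estimator of Ref. [1]. It satisfies $\hat\sigma^2_{\ln\mathcal L}\ge\|\phi\|^2=N^2v_0+\sum_{i\ge1}v_i$.

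**Corollary 1.** *Let $h=0$, and suppose that $\hat\sigma^2_{\ln\mathcal L}\le\sigma^2_{\max}$ on $\Omega$. Then $\hat E_t\le\sigma_{\max}^2+\sigma_{\max}^4/4$ for every $t>0$. Moreover, on the event of Theorem 1 with $k=2$, if $\beta\le1/20$ and $\hat\rho<1$, then*
$$
\mathrm{KL}(p_\Omega|\hat p)+\mathrm{KL}(\hat p|p_\Omega)\le15\,\sigma^2_{\max}+32\,\epsilon^2+\ln\frac1{\delta(1-\hat\rho)^2}.
$$

*Proof.* On $\Omega$ we have $D^2\le4\sigma^2_{\max}$ and $|b|\le\sigma^2_{\max}/2$, which gives the first claim. For the second, $t\le3.2$, so Eq. (17) yields $\hat K\le14.8\,\sigma^2_{\max}+32\epsilon^2$. Now apply Eq. (13). ∎

Together with Theorems 1 and 2, this shows that a cut on the estimated variance controls the actual divergence, provided that $\beta$, $\epsilon$ and $\hat\rho$ are also checked. For large thresholds the bound grows linearly in $\sigma^2_{\max}$, whereas the bound on $\hat E_{\rm HV}$ in Ref. [1] grows quadratically.

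### D. Scaling with the size of the catalog

The certificate can be small even when the log-likelihood variance is large. Let $\varrho(\Lambda,\Lambda')$ be the smallest number in $[0,\infty]$ such that $e^{-\varrho}w'_{ij}\le w_{ij}\le e^{\varrho}w'_{ij}$ for all the draws.

**Corollary 2.** *Use the plain estimator with no cut. Fix $\kappa,\nu\ge1$, put*
$$
\eta=\frac\kappa{N_{\rm PE}}+\frac{\kappa^2N}{N_{\rm PE}^2}+\frac{\kappa N}{N_{\rm inj}},
$$
*and assume that $\nu\eta\le1/1600$. Take $k=\lfloor1/(10\sqrt{\nu\eta})\rfloor$. Whenever $\beta_i\le\kappa/M_i$ for all $i$ and $\iint\hat p\hat p'e^{N\varrho^2/\nu}\le2$, we have*
$$
\hat E_{\rm cert}\le50\,\nu\eta\,\ln^2(19/\delta).
$$

The proof is in Appendix C. The condition on $\hat p$ holds with fixed $\nu$ if the dimension is fixed, the log-weights are uniformly Lipschitz in $\Lambda$, and $\hat p$ has sub-Gaussian tails on the scale $N^{-1/2}$.

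The three terms of $\eta$ are the asymptotic scalings found in Refs. [1, 3] by expanding around a narrow posterior. Requiring a guarantee therefore does not worsen those scalings. The additional term $N^3/N_{\rm inj}^2$ in Table I of Ref. [1] does not arise for the plain estimator.

### E. Unbounded weights and the rate-explicit likelihood

The proof of Theorem 1 uses only $T\ge0$ and Eq. (8). This gives two extensions.

First, suppose that a weight is unbounded but is known to satisfy $\langle w'^2\rangle\le V$. Choose any $B>0$. In Eq. (5), replace $w'$ by $\min(w',B)+V/(4B)$ and its bound by $B+V/(4B)$. Since $(w'-B)_+\le w'^2/(4B)$, the new weight has mean at least $\mu'$. Hence Eq. (8) still holds.

Second, the rate-explicit likelihood has $\mathcal R^Ne^{-\mathcal R\mu_0}$ in place of $\mu_0^{-N}$, where the rate $\mathcal R$ is a hyperparameter. Replace the injection factor in Eq. (7) by
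$$
(\mathcal R/\mathcal R')^{kN}\prod_j\big[1+k(\mathcal R'w_{0j}'-\mathcal Rw_{0j})/M_0\big]
$$
when $k\mathcal RB_0(\Lambda)\le M_0$, and by zero otherwise. This factor is nonnegative, and Eq. (8) follows from independence and $1+x\le e^x$.

## V. Examples with two candidate populations

Let $\theta\in\{-1,1\}$, and consider two populations $\Lambda=\pm$ with equal prior mass and $p(\theta|\pm)=\frac12(1\pm\theta/2)$. Take uninformative data, a uniform PE prior, no selection effects and $M$ draws per event. The weights are $1\pm\theta_{ij}/2$, so we may take $B_i=3/2$, and then $\beta_i\le3/M$. The exact posterior is $(\frac12,\frac12)$.

Let $\bar\theta_i$ be the mean of the draws for event $i$. For the plain estimator,
$$
\Delta:=\ln\frac{\hat p(+)}{\hat p(-)}=\sum_{i=1}^N2\operatorname{artanh}(\bar\theta_i/2),\qquad
\mathrm{KL}(p|\hat p)=\ln\cosh(\Delta/2). \tag{18}
$$
The function $2\operatorname{artanh}(x/2)-x$ is odd and is bounded in absolute value by $|x|^3$ on $[-1,1]$. Hence $\Delta-\sum_i\bar\theta_i$ has mean zero and variance at most $15N/M^3$. The central limit theorem for the $NM$ independent signs gives
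$$
\Delta\big/\sqrt{N/M}\ \Rightarrow\ Z\sim\mathcal N(0,1)\qquad(M\to\infty), \tag{19}
$$
whether $N$ is fixed or growing.

### A. The leading-order statistic is not sufficient

**Proposition 1.** *In this model, let $M=\lceil N^{3/4}\rceil$ and $N\to\infty$. Then $\epsilon\to0$, and in probability $\hat E_{\rm HV}\to0$ while $\mathrm{KL}(p|\hat p)\to\infty$.*

*Proof.* We have $\epsilon^2\le9N/M^2\to0$. Put $v=N/M\to\infty$. By Eq. (19), $|\Delta|\ge v^{1/4}$ with probability tending to one. The divergence in Eq. (18) therefore tends to infinity.

Every estimated covariance is $O(v)$, uniformly over the draws. On a two-point space, both $\hat\Pi$ and $\hat A$ contain the factor $\hat p(+)\hat p(-)\le e^{-|\Delta|}$. Thus $\hat E_{\rm HV}=O\big((v+v^2)e^{-|\Delta|}\big)\to0$. ∎

Here the noise collapses $\hat p$ onto one population, and an average under $\hat p$ no longer sees the other. The exponential average in Eq. (15) restores the contribution of the suppressed population.

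### B. The constant is optimal

**Proposition 2.** *For every $c<1$, Theorem 1 becomes false if $\hat E_{\rm cert}$ is replaced by $c\hat E_{\rm cert}$. The same is true of the closed form given by Theorem 2.*

*Proof.* Take $N=1$, $\ell=\ln(16/\delta)$ and $k=\lceil\sqrt{2\ell M}\rceil$, and let $M\to\infty$. Direct calculation gives
$$
D^2(+,-)=\frac{1-\bar\theta_1^2}{M(1-\bar\theta_1^2/4)^2}\le\frac1M,\qquad |b(+)-b(-)|\le\frac3{2M}.
$$
Since $\beta=\epsilon\le3/M$, the right-hand side of Eq. (16) is at most $\ell+o(1)$. Both versions of the certificate are therefore at most $[\ell+o(1)]/(4M)$, uniformly over the draws.

Equations (18) and (19) give $M\,\mathrm{KL}(p|\hat p)\Rightarrow Z^2/8$. The reduced bound thus fails with limiting probability at least $\Pr(Z^2>2c\ell)$. As $\delta\to0$ this equals $\delta^{c+o(1)}$, which exceeds $\delta$ for small $\delta$. ∎

### C. Some control of the weights is necessary

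The next argument is the classical one of Bahadur and Savage [11]. Consider one event and two populations with equal prior mass. Now let the weight for $\Lambda=-$ be identically one, and let the weight for $\Lambda=+$ be positive and unbounded.

**Proposition 3.** *Suppose that a statistic $U$ of the $M$ draws satisfies $\Pr[\mathrm{KL}(p|\hat p)\le U]\ge1-\delta$ for every law of the draws with finite mean weights. Then, under each such law, $U\ge-\ln\hat p(+)$ with probability at least $1-\delta$. In particular, $U$ cannot tend to zero in probability as $M\to\infty$.*

*Proof.* Mix the given law, with probability $\alpha$, with a law under which the unbounded weight is at least $\alpha^{-2}$ and has finite mean. The joint law of the draws changes by at most $M\alpha$ in total variation. The new exact posterior $p_\alpha$ satisfies $p_\alpha(-)\le\alpha$.

Under the original law, we therefore have $U\ge\mathrm{KL}(p_\alpha|\hat p)$ with probability at least $1-\delta-M\alpha$. For each realization, $\mathrm{KL}(p_\alpha|\hat p)\to-\ln\hat p(+)$ as $\alpha\to0$. Taking the limit superior of these events along a sequence $\alpha\to0$ proves the first claim. The second follows because $-\ln\hat p(+)\to-\ln p(+)>0$ almost surely. ∎

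## VI. Conclusion

The Monte Carlo error of a hierarchical posterior can be bounded, at a stated confidence level, from the run that produced it. In the closed form, effective sample sizes control the remainder terms, and an exponential average of the estimated relative variance and bias controls the divergence. A separate statistic bounds the posterior mass lost to a cut.

The result has limits. It assumes independent draws and known control of the weights. It treats integrals over $\Lambda$ as exact, and evaluating $\hat E_t$ and $\hat\rho$ requires exploring the tails of $\hat p$ and the cut region. The certificate is optimal in the worst case, but it can be conservative for a particular problem, so a large value does not prove that an analysis is wrong. We have not evaluated it on an observed catalog.

## Appendix A: Proof of Lemma 2

Write $u=\|q\|^2$, $u'=\|q'\|^2$ and $d^2=\|q-q'\|^2$. All entries of $q$ and $q'$ are at most $\beta$. Hence $u'\le\beta$ and $M\ge1/\beta\ge10n$. Substituting $g=\gamma S'$ in Eq. (5) and shortening the range of integration gives
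$$
\tau:=\Big(\frac{S'}S\Big)^nT_n\ge\int_0^{1/(2\beta)}\frac{g^{n-1}}{(n-1)!}\,P(g)\,dg,\qquad
P(g)=n!\sum_{|I|=n}\prod_{j\in I}q_j\prod_{j\notin I}(1-gq_j'). \tag{A1}
$$

**Step 1: a permanent inequality.** We use a theorem of Gurvits [12, 13], which extends an inequality of Schrijver [14]. For a nonnegative square matrix $A$ and a doubly stochastic matrix $X$ of the same size,
$$
\ln\operatorname{per}A\ge\sum_{a,j}\Big[X_{aj}\ln\frac{A_{aj}}{X_{aj}}+(1-X_{aj})\ln(1-X_{aj})\Big], \tag{A2}
$$
where a term with zero prefactor is zero.

Fix $g\in[0,1/(2\beta)]$ and an integer $m\ge1$, and put $r=m(M-n)$. Build a square matrix $A$ with $m$ blocks of $M$ columns. For each block, include $n$ rows that equal $(q_j)_j$ on that block and vanish elsewhere. Add $r$ rows that equal $(1-gq_j')_j$ on every block. Then $\operatorname{per}A=r!\,P(g)^m$.

Let $X$ agree with $A$ on the first $mn$ rows, and give its other rows the entries $(1-nq_j)/r$ on every block. All row and column sums of $X$ equal one. Apply Eq. (A2), using $(1-y)\ln(1-y)\ge-y$ on the last $r$ rows:
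$$
\ln r!+m\ln P(g)\ge mn\sum_j(1-q_j)\ln(1-q_j)+m\sum_j(1-nq_j)\ln\frac{1-gq_j'}{1-nq_j}+r\ln r-r .
$$
Divide by $m$ and let $m\to\infty$. Stirling's formula gives
$$
\ln P(g)\ge n\sum_j(1-q_j)\ln(1-q_j)+\sum_j(1-nq_j)\ln\frac{1-gq_j'}{1-nq_j}. \tag{A3}
$$

**Step 2: a quadratic bound.** Since $(1-y)\ln(1-y)\ge-y+y^2/2$ on $[0,1]$, the first term in Eq. (A3) is at least $-n+nu/2$. For positive $y,z$,
$$
(z-y)-y\ln\frac zy=\int_y^z\frac{s-y}{s}\,ds\le\frac{(z-y)^2}{2\min(y,z)} .
$$
Take $y=1-nq_j$ and $z=1-gq_j'$. Because $\beta\max(n,g)\le1/2$, we have $1/\min(y,z)\le1+2\beta(n+g)$. Summing over $j$ gives
$$
\ln P(g)\ge\frac{nu}2-g-F(g),\qquad F(g)=\Big[\frac12+\beta(n+g)\Big]f(g),\qquad f(g)=\|nq-gq'\|^2. \tag{A4}
$$

**Step 3: integration over $g$.** Let $\mathbb E$ denote expectation under the Gamma density $g^{n-1}e^{-g}/(n-1)!$. It has mean $n$, variance $n$ and third central moment $2n$. Expanding $f$ gives
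$$
f(g)=n^2d^2+n(g-n)(d^2+u'-u)+(g-n)^2u'.
$$
Therefore $\mathbb Ef=n^2d^2+nu'$. Using $n\ge2$, we also have
$$
\mathbb E[(n+g)f]=2n\,\mathbb Ef+n^2(d^2+u'-u)+2nu'\le\tfrac52n^3d^2+4n^2u'.
$$
With $x=n\beta\le1/10$ and $u'\le\beta$, it follows that
$$
\mathbb EF\le\tfrac12n^2d^2(1+5x)+\tfrac12nu'+4x^2 . \tag{A5}
$$

Let $\alpha$ be the Gamma probability of $g>1/(2\beta)$. Since $1/(2\beta)-n\ge2/(5\beta)$, Chebyshev's inequality gives
$$
\alpha\le\tfrac{25}{4}n\beta^2\le\tfrac{25}8x^2\le\tfrac1{32}.
$$
Consequently $-\ln(1-\alpha)\le\alpha/(1-\alpha)\le3.23x^2$.

Insert Eq. (A4) in Eq. (A1), and apply Jensen's inequality conditionally on $g\le1/(2\beta)$. As $F\ge0$,
$$
-\ln\tau\le-\frac{nu}2-\ln(1-\alpha)+\frac{\mathbb EF}{1-\alpha}\le-\frac{nu}2+3.23x^2+(1+3.23x^2)\,\mathbb EF .
$$
Now use Eq. (A5), together with $(1+5x)(1+3.23x^2)\le1+6x$ and $nu'/2\le1/20$. This gives
$$
-\ln\tau\le\tfrac12n^2d^2(1+6x)-\tfrac12n(u-u')+(3.23+0.17+4.13)\,x^2,
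$$
which implies Eq. (6). ∎

## Appendix B: Proof of Theorem 1

We begin with a deterministic inequality.

**Lemma 3.** *Let $p_0$ and $p_1$ be probability densities that are positive on the same set. Put $G=\ln(p_1/p_0)$ and $\psi(s)=\ln\int p_0e^{sG}$. For $a>0$, suppose that $\Xi=\psi(1+a)+\psi(-a)$ is finite. Then $\Xi\ge0$, and*
$$
\mathrm{KL}(p_0|p_1)+\mathrm{KL}(p_1|p_0)\le\frac\Xi a,\qquad
\max\{\mathrm{KL}(p_0|p_1),\mathrm{KL}(p_1|p_0)\}\le\frac{(\Xi+\ln4)^2}{8a^2}.
$$

*Proof.* The function $\psi$ is convex and finite on $[-a,1+a]$, smooth in the interior, and zero at $0$ and $1$. Denoting derivatives by dots,
$$
\mathrm{KL}(p_0|p_1)=-\dot\psi(0)=\int_0^1(1-s)\ddot\psi(s)\,ds,\qquad
\mathrm{KL}(p_1|p_0)=\dot\psi(1)=\int_0^1s\,\ddot\psi(s)\,ds. \tag{B1}
$$
Convexity gives $\psi(1+a)\ge a\dot\psi(1)$ and $\psi(-a)\ge-a\dot\psi(0)$. This proves the first bound, and hence $\Xi\ge0$.

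For $s\in[0,1]$, let $\mathbb E_s$ denote expectation under $p_0e^{sG-\psi(s)}$. Convexity also gives $\psi(s+a)-\psi(s)\le\psi(1+a)$ and $\psi(s-a)-\psi(s)\le\psi(-a)$. Thus $\mathbb E_se^{aG}\,\mathbb E_se^{-aG}\le e^\Xi$.

Choose $c$ so that $\mathbb E_se^{a(G-c)}=\mathbb E_se^{-a(G-c)}$. Both are then at most $e^{\Xi/2}$. The function $y\mapsto\cosh(a\sqrt y)$ is increasing and convex on $[0,\infty)$, and $\ddot\psi(s)=\mathrm{Var}_sG\le\mathbb E_s(G-c)^2$. By Jensen's inequality,
$$
\cosh\Big(a\sqrt{\ddot\psi(s)}\Big)\le\mathbb E_s\cosh[a(G-c)]\le e^{\Xi/2}.
$$
Since $\cosh y\ge e^y/2$, we obtain $\ddot\psi(s)\le(\Xi+\ln4)^2/(4a^2)$. Inserting this in Eq. (B1) proves the second bound. ∎

**Step 1: the good event.** Normalize $\mathcal L$ so that $p=\pi\mathcal L$, and define
$$
\Psi=\iint p\,p'\,(\mathcal L'/\mathcal L)^k\,T(\Lambda,\Lambda')=\iint\pi\pi'\mathcal L^{1-k}\mathcal L'^{\,1+k}\,T .
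$$
Equation (8) and Tonelli's theorem give $\langle\Psi\rangle\le1$. By Markov's inequality, $\Psi\le1/\delta$ with probability at least $1-\delta$. This event involves neither $\Omega$ nor $h$. Steps 2 and 3 are deterministic consequences of it.

**Step 2: the discarded mass.** We may assume that $\hat R<\infty$. Hölder's inequality and $p(\Omega)\le1$ give
$$
H(\Lambda')=\int_\Omega\pi\,(T\mathcal L^{1-k})^{1/k}\mathcal L^{(k-1)/k}\le\Big(\int_\Omega\pi\,T\mathcal L^{1-k}\Big)^{1/k}.
$$
Hence $\int_{\Omega^c}\pi\mathcal L^{1+k}H^k\le\Psi$. Since $\hat R$ and $\Psi$ are finite, $0<H<\infty$ almost everywhere on $\Omega^c$ under the prior. A second application of Hölder's inequality gives
$$
p(\Omega^c)=\int_{\Omega^c}\pi\,(\mathcal L^{1+k}H^k)^{\frac1{k+1}}H^{-\frac k{k+1}}\le\Psi^{\frac1{k+1}}\hat R^{\frac k{k+1}}\le\hat\rho .
$$
This is Eq. (11).

**Step 3: the divergence.** We may assume that $\hat K<\infty$, so that $T>0$ for almost every pair in $\Omega\times\Omega$. Take $p_0=p_\Omega$ and $p_1=\hat p$. On $\Omega$, the function $G=\ln(p_1/p_0)$ differs from $\ln(\hat{\mathcal L}e^h/\mathcal L)$ by a constant. The definitions of $\Psi$, $\Gamma$ and $\hat K$ therefore give
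$$
\iint p_0p_0'\,e^{k(G-G')-\Gamma}\le\frac\Psi{p(\Omega)^2},\qquad
\iint p_0p_0'\,e^{G+G'+\Gamma}=e^{\hat K}.
$$
Put $a=(k-1)/2$. The geometric mean of the two exponentials is $e^{(1+a)G-aG'}$, whose integral factorizes. By the Cauchy–Schwarz inequality,
$$
2\Xi=2[\psi(1+a)+\psi(-a)]\le\hat K+\ln\frac{\Psi}{p(\Omega)^2}. \tag{B2}
$$
On the good event, $\Psi/p(\Omega)^2\le1/[\delta(1-\hat\rho)^2]$. Lemma 3 now gives Eqs. (12) and (13). ∎

**Proof of Eq. (14).** We may assume that $\hat K$ is almost surely finite. The derivation of Eq. (B2) does not use the good event. With no cut, Lemma 3 therefore gives, almost surely,
$$
\sqrt8\,(k-1)\sqrt{\mathrm{KL}(p|\hat p)}\le\hat K_++\ln16+(\ln\Psi)_+ .
$$
Markov's inequality gives $\Pr(\ln\Psi>y)\le e^{-y}$, so $\langle(\ln\Psi)_+^2\rangle\le2$. Minkowski's inequality completes the proof. ∎

## Appendix C: Proof of Corollary 2

The hypothesis on $\hat p$ makes $\varrho$ finite for almost every pair. For such a pair, $q_{ij}$ and $q'_{ij}$ agree within a factor $e^{2\varrho}$, so
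$$
|q_{ij}-q_{ij}'|\le(q_{ij}+q_{ij}')\tanh\varrho\le\varrho\,(q_{ij}+q_{ij}').
$$
Also $\sum_j(q_{ij}+q'_{ij})^2\le4\beta_i$. Hence $\|q_i-q_i'\|^2\le4\beta_i\varrho^2$ and $|v_i-v_i'|\le4\beta_i\varrho$. Since $\kappa N/N_{\rm inj}\le\eta\le1$,
$$
Q\le4\kappa\varrho^2\Big(\frac N{N_{\rm PE}}+\frac{N^2}{N_{\rm inj}}\Big)+4\kappa^2\varrho^2\Big(\frac N{N_{\rm PE}}+\frac N{N_{\rm inj}}\Big)^2\le12\,\eta N\varrho^2,
\qquad \beta^2\le\epsilon^2\le\eta .
$$

The choice of $k$ gives $k\ge4$, $k\beta\le1/10$, $t\le0.8k^2$ and $(k-1)^{-2}\le400\nu\eta$. In particular, $tQ\le0.096\,N\varrho^2/\nu$ and $8k^2\epsilon^2\le0.08$. Theorem 2 and Jensen's inequality yield $\hat K\le0.096\ln2+0.08<0.15$. Since $16e^{0.15}<19$, the claim follows from the definition in Eq. (12). ∎
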